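# The worst-case bit cost of pattern-preserving discretization in disjoint subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Interaction-preserving discretization consults all dimensions to place its cut points, but it still labels each value separately. We ask how much more compact the discrete data could be, both in this format and when whole subspaces are labeled jointly. A method may split the $m$ continuous dimensions into disjoint subspaces of at most $s$ dimensions, and may cut each subspace into cells of any shape. For every interval pattern on at most $\ell$ dimensions, the labels must predict which objects match, with error at most $\varepsilon$. Let $\lambda=\min\{\ell,m/s\}$. We prove that the optimal cost in the worst case over distributions is $(1+o(1))\log(\lambda/\varepsilon)$ bits per value as $\varepsilon\to0$, uniformly in $m$, $s$, and $\ell$. For every fixed $\varepsilon<1/2$ it is $\Theta(\log\lambda)$ as $\lambda\to\infty$. The lower bounds allow subspaces that are chosen with full knowledge of the distribution, and they survive lossless compression. Thus, in the worst case, joint labeling brings no first-order gain over equal-frequency binning until the subspaces have more than $m/\ell$ dimensions.

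**Keywords** Discretization · Interaction preservation · Pattern mining · Compression · Lower bounds

## 1 Introduction

Many mining algorithms see continuous data only after it has been discretized. The discrete data should therefore be compact, and it should still tell which objects match a pattern. Nguyen et al. (2014) pursue these goals with IPD. This method chooses the cut points of a dimension by examining all other dimensions, and it is guided by the compressed size of the result. Its authors also suggest, as a route to scalability, splitting the dimensions into small subspaces that are processed independently.

We study how far this line of work can go. IPD uses the other dimensions when it *designs* the bins, but the label of a value depends on that value alone. We allow considerably more. A method may pick the subspaces, assign one joint label per subspace, use disconnected cells, and compress all labels together. It knows the distribution and has unlimited time.

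To see why joint labels might help, consider a dimension $X_1$ that plays two roles. For most objects its exact value is irrelevant, because the other dimensions already rule out the patterns of interest. For the remaining objects it matters whether $X_1$ lies below a threshold, and the other dimensions determine which threshold. A labeling that sees the whole object stores nothing in the first case and one bit in the second. A labeling that sees only $X_1$ has to be ready for every threshold on every object.

Turning this example into a lower bound raises three problems. First, a pattern that contains many objects cannot cut deeply into many independent dimensions, so the thresholds have to be arranged with care. Second, a method can place $X_1$ in one subspace with the dimensions that reveal its role. Third, a large number of labels does not imply a large compressed size. We construct distributions that overcome all three problems.

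Let $s$ bound the subspace size, $\ell$ the pattern length, and $\varepsilon$ the error per pattern, and let $\lambda=\min\{\ell,m/s\}$. For disjoint subspaces and worst-case distributions, we contribute:

(a) The optimal number of bits per value, $(1+o(1))\log(\lambda/\varepsilon)$ as $\varepsilon\to0$.

(b) A lower bound of $\Omega(\log\lambda)$ bits per value for every fixed $\varepsilon<1/2$ and large $\lambda$. Even a fixed advantage over guessing has this cost.

(c) A discretization procedure that attains the bound in (a) and works with any choice of equally sized subspaces. We do not claim that it is efficient.

Section 2 fixes the model and Sect. 3 covers earlier work. The main results are in Sect. 4, the procedure is in Sect. 5, and the hard distributions are in Sect. 6. Sections 7 and 8 discuss and summarize the results. All proofs are collected in the Appendix.

## 2 General notions

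An object is a random vector $X=(X_1,\dots,X_m)$ with a probability density. We write $X_S$ for its projection on $S\subseteq[m]=\{1,\dots,m\}$. We use $H$ for entropy, $H_2$ for the binary entropy function, and $I$ for mutual information. All are measured in bits, and $\log=\log_2$.

**Definition 1** [*Subspace discretization*] An *$s$-discretization* consists of a partition of $[m]$ into *subspaces* of size at most $s$, and of a measurable map $\varphi_S$ from $\mathbb R^S$ to a finite set for each subspace $S$. The preimages of $\varphi_S$ are its *cells*. The *label* of $S$ is $Y_S=\varphi_S(X_S)$, and $Y$ is the tuple of all labels.

Every grid, and hence every output of IPD, is a 1-discretization. So is the result of merging bins that are not adjacent.

A *pattern* of length at most $\ell$ is a conjunction of interval conditions on at most $\ell$ dimensions. We identify it with the event that $X$ satisfies it. For an event $B$ and a discrete variable $Y$, the error of the best prediction of $B$ from $Y$ is

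$$\operatorname{err}(B\mid Y)=\sum_y\min\{\Pr(B,\,Y=y),\ \Pr(B^c,\,Y=y)\}.$$

**Definition 2** [*Pattern preservation*] A discretization is *$(\ell,\varepsilon)$-preserving* if $\operatorname{err}(B\mid Y)\le\varepsilon$ for every pattern $B$ of length at most $\ell$.

Nguyen et al. (2014) evaluate preservation empirically, and Definition 2 is our formalization of it. It does not ask that the prediction be a pattern itself. For $\varepsilon\ge1/2$ it holds trivially.

**Definition 3** [*Cost*] The *rate* of a discretization is $H(Y)/m$. Its *size* is $\frac1m\sum_S\log k_S$, where $k_S$ is the number of cells of $\varphi_S$. For integers $1\le s,\ell\le m$, let $R(m,s,\ell,\varepsilon)$ be the supremum over $X$ of the infimum of the rate over all $(\ell,\varepsilon)$-preserving $s$-discretizations. Define $R^{\#}(m,s,\ell,\varepsilon)$ likewise with the size.

The size counts bits per value without compression, and the rate counts them under optimal compression. Hence $R\le R^{\#}$. Throughout,

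$$\lambda=\min\{\ell,\ m/s\}.$$

## 3 Related work

### 3.1 Univariate discretization

Srikant and Agrawal (1996) analyze equal-frequency binning for quantitative association rules. Their guarantee uses a number of bins that is linear in the number of attributes involved. The same rounding argument underlies the grid covers of Matheny and Phillips (2018). In our terms it gives size $\log\lceil\ell/\varepsilon\rceil$.

Independent dimensions can be much cheaper. For the uniform distribution and boxes anchored at the origin, Doerr et al. (2005) need only $O(\varepsilon^{-1}\log m)$ cut points per dimension. Covers for this distribution have since been refined (Gnewuch 2024; Suzuki 2026). These results do not address arbitrary dependence.

### 3.2 Multivariate discretization

MVD (Bay 2001), CPD (Mehta et al. 2005), and IPD use dependence to choose their bins. The approximation guarantees of IPD compare its greedy merge with the optimum of its own score. They leave open what any discretization can achieve.

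With $s=m$, our question is one about approximating a class of sets by a finite partition. Adams and Nobel (2010) prove that such partitions exist for every class of finite VC dimension. Lovász and Szegedy (2010) give quantitative results for related regularity partitions. For a fixed distribution over patterns and constant error, $O(m)$ bits per object suffice by Kremer et al. (1999). Our upper bound belongs to this family of arguments.

An $s$-discretization has the format of a product quantizer (Jégou et al. 2011). Scalar, product, and vector quantizers are usually compared under squared error, as in Fang et al. (2026). Misra et al. (2011) quantize dimensions separately in order to compute one known function at high resolution. We are not aware of an earlier lower bound that grows with $\lambda$ for preserving interval patterns with arbitrary cells, even for $s=1$.

### 3.3 Other related work

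Our lower bounds borrow several tools. The graphs of Lemma 2 are those of Alon et al. (2013), and we include a short variant of their proof. Goel et al. (2012) used induced matchings to hide which part of an input matters. Asking for one digit given all earlier digits is the augmented indexing problem (Miltersen et al. 1998). Measuring information on one distribution while testing correctness on another follows Bar-Yossef et al. (2004). Lemma 3 is the usual random construction of a lossless expander (Hoory et al. 2006). Our contribution is to combine these tools into distributions on which no choice of subspaces helps.

## 4 The optimal cost

Our first result determines the cost to first order, for all parameters at once.

**Theorem 1** *For every $\eta>0$ there is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and all $1\le s,\ell\le m$,*

$$(1-\eta)\log\frac{\lambda}{\varepsilon}\ \le\ R(m,s,\ell,\varepsilon)\ \le\ R^{\#}(m,s,\ell,\varepsilon)\ \le\ (1+\eta)\log\frac{\lambda}{\varepsilon}.$$

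Table 1 shows the two regimes. In the first, equal-frequency binning without compression matches, to first order, every method allowed by Definition 1.

**Table 1** Worst-case bits per value, up to a factor $1+o(1)$ as $\varepsilon\to0$

| Subspace size | Optimal cost | Attained by |
|---|---|---|
| $s\le m/\ell$ | $\log(\ell/\varepsilon)$ | equal-frequency binning |
| $s>m/\ell$ | $\log(m/(s\varepsilon))$ | Algorithm 1 |

The dependence on $\lambda$ does not come from demanding a small error.

**Theorem 2** *For every $0<\varepsilon<1/2$ there are $c>0$ and $\lambda_0$ such that, whenever $\lambda\ge\lambda_0$,*

$$c\log\lambda\ \le\ R(m,s,\ell,\varepsilon)\ \le\ R^{\#}(m,s,\ell,\varepsilon)\ \le\ 2\log\lambda.$$

These bounds apply directly to the term $L(dsc(\mathbf D))$ in the ideal score of IPD, which is the compressed length of the discretized database. Fix $\varepsilon<1/2$, take $\ell=m$ large, and draw $n$ objects independently from our hard distribution. For every fixed grid that preserves all patterns, every lossless code has expected length $\Omega(nm\log m)$. By Theorem 3 below, joint labels preserve the same patterns with $O(nm)$ bits. To reach $O(nm)$ bits on all distributions, subspaces of size $s=\Omega(m)$ are necessary and sufficient.

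## 5 Discretizing at the optimal cost

When $\ell>m/s$, we refine each subspace by the patterns that it does not yet preserve. This is a potential argument in the style of Frieze and Kannan (1999), with entropy as the potential.

**Algorithm 1**

1. Split $[m]$ arbitrarily into $g=\lceil m/s\rceil$ subspaces of size at most $s$, and set $\delta=\varepsilon/g$.
2. For each subspace $S$, start with a constant label $Y_S$.
3. While some pattern $B$ on $S$ has $\operatorname{err}(B\mid Y_S)>\delta$, append the indicator of $B$ to $Y_S$.

Each step increases the entropy by more than $2\delta$. However, boxes cannot create many cells.

**Lemma 1** *For $T\ge r$, the points of $[0,1)^r$ have at most $(2eT/r)^r$ different membership vectors with respect to any $T$ boxes of the form $\prod_i[a_i,b_i)\subseteq[0,1)^r$.*

The loop must therefore stop early. The division by $r$ in Lemma 1 is the source of the saving over a grid.

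**Theorem 3** *For every $X$ and $0<\varepsilon\le1$ there is an $(\ell,\varepsilon)$-preserving $s$-discretization of size at most*

$$\log(\lambda/\varepsilon)+\log\log(6\lambda/\varepsilon)+4.$$

## 6 Distributions that are hard for all subspaces

We group the dimensions into overlapping blocks, each of which has a hidden state. When a block is on, its patterns test single dimensions against many different thresholds. When all blocks of a dimension are off, that dimension is uniform noise. A small subspace usually cannot tell these situations apart, so it has to store the noise accurately.

### 6.1 Building blocks

A matching in a graph is *induced* if no edge of the graph joins two different edges of the matching.

**Lemma 2** (after Alon et al. 2013) *Fix an integer $q\ge7$ and $\alpha>0$. For all large $t$, there is a bipartite graph with $N=2^{qt}$ vertices on each side whose edges are partitioned into $D$ induced matchings. Each matching has $K=2^{(q-6)t}$ edges, and $(1-\alpha)N^2\le DK\le N^2$.*

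The next lemma supplies the blocks. Blocks from different partitions always count as different.

**Lemma 3** *Fix $0<\alpha<1/5$ and an integer $w\ge1$, and let $d=\lceil4/\alpha^2\rceil$. Suppose that $m/s$ is large enough in terms of $\alpha$ and $w$. Let $L\le(m/s)^{1-\alpha}$ be a positive multiple of $w$, and let $m'=L\lfloor m/L\rfloor$. Then there are $d$ partitions of $[m']$ into blocks of size $L$, with every block divided into bundles of size $w$, such that:*

(i) *For every $S\subseteq[m']$ with $|S|\le s$, at least $(1-\alpha)d|S|$ blocks contain exactly one element of $S$.*

(ii) *All but an $\alpha$ fraction of the bundles are* free, *meaning that no two dimensions of the bundle share a block other than the bundle's own.*

### 6.2 The distribution

The construction has parameters $\alpha\in(0,1/5)$, $w\ge1$, and $p\in(0,1)$. We assume that $\lambda$ is large in terms of $\alpha$ and $w$.

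Let $q=\lceil12/\alpha\rceil$, and let $t$ be the largest integer with $w2^{(q+6)t}\le\lambda^{1-\alpha}$. Take the graph of Lemma 2 and the blocks of Lemma 3 with $L=wD$. Set $J=\log K-\lceil\log(2\log K)\rceil$. Since $D\le2^{(q+6)t}$ and $(q-6)/(q+6)>1-\alpha$, for large $\lambda$ we have

$$L\le\lambda^{1-\alpha},\qquad m'\ge(1-\alpha)m,\qquad J\ge(1-2\alpha)\log\lambda,\qquad K\ge2J2^J.\tag{1}$$

In each block $\rho$, pair the $D$ bundles with the $D$ matchings. For $i\in\rho$, let $M_{i,\rho}$ be the matching paired with the bundle of $i$. The *bundle of an edge* in $\rho$ is the bundle paired with its matching.

A *dyadic interval of level $j$* has the form $[k2^{-j},(k+1)2^{-j})\subseteq[0,1)$ with $k$ an integer. Each edge $f$ carries a dyadic interval $\Gamma_f$, which we specify in the proofs.

The blocks have independent states $Z_\rho$, which together form $Z$. With probability $1-p$ a block is *off*. Otherwise it is *on*, and its state is a uniformly random left vertex of the graph. Given $Z$, the dimensions are independent and distributed as follows.

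1. If no block containing $i$ is on, then $X_i$ is uniform on $[0,1)$.
2. If exactly one block $\rho\ni i$ is on, and $Z_\rho$ is an endpoint of an edge $f\in M_{i,\rho}$, then $X_i$ is uniform on $\Gamma_f$.
3. In all other cases, $X_i$ is uniform on $[-1,0)$.

The result is a finite mixture of uniform distributions on boxes, so it has a density.

### 6.3 The patterns

Now fix any $s$-discretization, and let $S(i)$ be the subspace containing $i$. We call $i\in\rho$ *private* in $\rho$ if $\rho\cap S(i)=\{i\}$. By Lemma 3(i), at least $(1-\alpha)dm'$ of the $dm'$ pairs $(i,\rho)$ with $i\in\rho$ are private. We call $i$ *released* in $\rho$ if its other $d-1$ blocks are off.

In each bundle we will designate some private dimensions as *tested*. For an interval $\Gamma$ and $u\in[0,1]$, put $\theta(\Gamma,u)=\inf\Gamma+u|\Gamma|$. For a block $\rho$ and a right vertex $v$, the pattern $B(\rho,v,u)$ requires

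$$X_i<\theta(\Gamma_f,u)\quad\text{for every edge $f$ at $v$ and every tested $i$ in the bundle of $f$ in $\rho$.}$$

Its length is at most $L\le\ell$.

### 6.4 What the labels must store

For $i\le m'$, let $P_i$ be the distribution conditioned on all blocks containing $i$ being off. Let $W_i$ be the states of all blocks that do not contain $i$. Under $P_i$, the value $X_i$ is uniform on $[0,1)$ and independent of $(W_i,X_{S(i)\setminus\{i\}})$. Put

$$O_i=(W_i,Y_{S(i)}),\qquad \iota_i=I(X_i;O_i)\ \text{ under }P_i.$$

Thus $\iota_i$ is the information stored about $X_i$ when it is pure noise.

**Lemma 4** *Let $\rho$ be a block, and let $f=(z,v)$ be an edge with left endpoint $z$.*

(a) *If $Z_\rho=z$, then $B(\rho,v,u)$ holds exactly when $X_i<\theta(\Gamma_f,u)$ for all tested and released $i$ in the bundle of $f$.*

(b) *Let $i$ be private in $\rho$, with $f\in M_{i,\rho}$. Given that $Z_\rho=z$ and that $i$ is released, $(W_i,X_{S(i)})$ has the same distribution as under $P_i$ given $X_i\in\Gamma_f$.*

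(c) $H(Y)\ge(1-p)^d\sum_{i\le m'}\iota_i$.

By (a), the labels must answer threshold tests. By (b), they then answer the same tests on noise. By (c), the information needed for this adds up over the dimensions. For small errors we obtain the following explicit bound.

**Theorem 4** *Fix $0<\alpha<1/5$, and let $\lambda$ be large enough in terms of $\alpha$. There is an $X$ such that, whenever $\beta=40\varepsilon/\alpha^3\le1/3$, every $(\ell,\varepsilon)$-preserving $s$-discretization has rate at least*

$$(1-5\alpha)\Big((1-H_2(\beta))\log\lambda+\log\frac1{3\beta}\Big).$$

## 7 Discussion

The lower bounds do not depend on an interaction distance, a score, or a merge strategy. Improving any of these components of IPD therefore cannot change the worst-case cost to first order. The lower bounds also use only conditions of the form $X_i<\theta$. The probabilities of such patterns are the values of the joint distribution function, on which the interaction distance of IPD is built.

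The results have limits. They concern worst-case distributions, so they are compatible with the gains that Nguyen et al. (2014) report on real data. The constants are poor: $\varepsilon_0$ and $c$ are very small, and $\lambda_0$ is very large. Optimality refers to bits, that is, to the logarithm of the number of cells. The discretization may depend on the distribution, but not on the particular objects that are encoded afterwards. Finally, we do not charge for describing the cells, which matters for Algorithm 1.

Two questions remain open. One is the exact constant in front of $\log\lambda$ at a fixed error. The other concerns overlapping subspaces. If each dimension may consult its own few neighbors, it can learn about the states of its blocks, and our argument no longer applies.

## 8 Conclusion

We determined the worst-case cost of preserving interval patterns by labeling disjoint subspaces. As the error tends to zero, it is $(1+o(1))\log(\min\{\ell,m/s\}/\varepsilon)$ bits per value, with or without compression. At every fixed error below $1/2$, it grows logarithmically in $\min\{\ell,m/s\}$. Joint labels can thus save a factor of order $\log m$ over every grid. When all patterns must be preserved, guaranteeing the full saving requires subspaces that hold a constant fraction of the dimensions.

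## 9 Appendix

We use standard facts about entropy (Cover and Thomas 2006). One of them is that, if $X_1,\dots,X_m$ are independent given $Z$, then

$$H(Y)\ge I(X;Y\mid Z)\ge\sum_iI(X_i;Y\mid Z).\tag{2}$$

### 9.1 Proof of Lemma 1

*Proof* The endpoints of the boxes divide $[0,1)^r$ into half-open grid cells, and the membership vector is constant on each. Fix a vector that occurs. Among the grid cells with this vector, choose one whose lower corner $y$ has the smallest coordinate sum.

If $y_i>0$, the adjacent lower cell in direction $i$ has a different vector. Some box $B_i$ therefore contains exactly one of the two cells. Then $y$ lies in the closure of $B_i$, and $y_i$ is an endpoint of the $i$th side of $B_i$.

Intersect $[0,1]^r$ with the closures of these at most $r$ boxes. The intersection is a box containing $y$, and each $y_i$ is an endpoint of its $i$th side. So $y$ is one of its at most $2^r$ vertices. Since $y$ determines the vector, the number of vectors is at most $2^r\sum_{j\le r}\binom Tj\le(2eT/r)^r$. □

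### 9.2 Proof of Theorem 3

*Proof* Suppose first that $\lambda=\ell$. Use $k=\lceil\ell/\varepsilon\rceil$ bins of equal probability in each dimension. Moving an endpoint to the bin boundary that is nearest in probability changes a condition with probability at most $1/(2k)$. A pattern has at most $2\ell$ endpoints, so its error is at most $\ell/k\le\varepsilon$. The size is at most $\log(\lambda/\varepsilon)+1$.

Now suppose that $\lambda=m/s$, and run Algorithm 1. After a smooth increasing change of coordinates, $X$ lies in $[0,1)^m$. Since $X$ has a density, we may take all boxes to be half-open.

Consider a subspace with $r$ dimensions. As $H_2(x)\ge2\min\{x,1-x\}$, each appended indicator has conditional entropy more than $2\delta$. After $T\ge r$ steps, Lemma 1 gives, with $x=T/r$,

$$2\delta x\le\log(2ex).$$

Applying $\ln y\le y-1$ to $y=\delta x/\log e$ yields $\log(ex)\le\delta x+\log((\log e)/\delta)$. Hence $\delta x\le\log((2\log e)/\delta)\le\log(3/\delta)$.

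The loop therefore stops, and the subspace has at most $\big((2e/\delta)\log(3/\delta)\big)^r$ cells. This bound also holds if $T<r$, when there are at most $2^r$ cells. Since $1/\delta\le2\lambda/\varepsilon$ and $\log(4e)<4$, the size is as claimed.

Finally, every pattern is a conjunction of one pattern per subspace. The conjunction of their best predictions has error at most $g\delta=\varepsilon$. □

### 9.3 Proof of Lemma 2

*Proof* Let $Q=2^q$, and let both sides be $\{0,\dots,Q-1\}^t$. Let $\mu$ be the mean of $\langle x,y\rangle$ over all pairs. Join $x$ and $y$ if $|\langle x,y\rangle-\mu|\le t$. The variance of $\langle x,y\rangle$ is at most $tQ^4$. By Chebyshev's inequality, at most a fraction $Q^4/t$ of the pairs are non-edges.

An integer vector with squared Euclidean norm at most $4t$ has $\ell_1$ norm at most $2t$. There are at most $2^t\binom{3t}{t}\le16^t$ such vectors. We can therefore color the points greedily with $16^t$ colors so that distinct points of equal color satisfy $\|x-x'\|^2>4t$.

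Classify each edge $(x,y)$ by $x+y$, $\|x\|^2$, and the color of $x$. There are at most $(2Q)^t\cdot tQ^2\cdot16^t=32^tNtQ^2$ classes. Two distinct edges $(x,y)$ and $(x',y')$ of one class have $x\ne x'$ and $y\ne y'$. Using $y'=x+y-x'$ and $\|x\|=\|x'\|$, we get

$$\langle x,y'\rangle=\langle x,y\rangle+\tfrac12\|x-x'\|^2>\mu+t.$$

So $(x,y')$ is not an edge, and by symmetry neither is $(x',y)$. Every class is thus an induced matching.

Cut each class into pieces of exactly $K$ edges and delete the remainder. The pieces are induced matchings of the remaining graph. We delete at most $K\cdot32^tNtQ^2=2^{-t}tQ^2N^2$ edges. For large $t$, at least $(1-\alpha)N^2$ edges remain. □

### 9.4 Proof of Lemma 3

*Proof* Take $d$ independent uniform permutations of $[m']$. Cut each into consecutive blocks of size $L$, and cut the blocks into consecutive bundles of size $w$. For large $m/s$ we have $m'-s\ge m/2$.

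Fix $S$ with $|S|=k\le s$. Reveal the positions of its elements in each permutation, one at a time. Call a step a *repeat* if the element lands in a block that already contains an element of $S$. With $r$ repeats, at least $dk-2r$ blocks contain exactly one element of $S$.

Since $L\le(m/k)^{1-\alpha}$, the conditional probability of a repeat is always at most

$$\frac{kL}{m'-k}\le2(k/m)^\alpha\le1.$$

The probability of at least $\alpha dk/2$ repeats is therefore at most

$$2^{dk}\big(2(k/m)^\alpha\big)^{\alpha dk/2}\le4^{dk}(k/m)^{2k}.$$

There are at most $(em/k)^k$ sets of size $k$. So (i) fails with probability at most $\sum_{k\ge1}(e4^ds/m)^k$, which is below $1/2$ for large $m/s$.

A given bundle fails to be free with probability at most $w^2dL/m'\le2w^2d(m/s)^{-\alpha}$. This is at most $\alpha/2$ for large $m/s$. By Markov's inequality, (ii) fails with probability at most $1/2$. Hence some choice satisfies both properties. □

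### 9.5 Proof of Lemma 4

*Proof* (a) Let $f'=(z',v)$ be another edge at $v$, and let $M'$ be its matching. Then $f\notin M'$. If an edge of $M'$ had endpoint $z$, then $f$ would join that edge to $f'$. This is impossible because $M'$ is induced.

All dimensions in the bundle of $f'$ therefore fall under rule 3 of Sect. 6.2. They are negative, so they satisfy their conditions. The same holds for dimensions in the bundle of $f$ that are not released. Only the stated conditions remain.

(b) Under both conditionings, $W_i$ has its original distribution, and the blocks of $i$ other than $\rho$ are off. By privacy, no dimension in $S(i)\setminus\{i\}$ belongs to $\rho$. Hence $(W_i,X_{S(i)\setminus\{i\}})$ has the same distribution under both. In both cases, $X_i$ is independent of this tuple and uniform on $\Gamma_f$.

(c) All blocks of $i$ are off with probability $(1-p)^d$, and on this event $Z$ is determined by $W_i$. Under $P_i$, the variables $X_i$ and $W_i$ are independent, so $I(X_i;Y_{S(i)}\mid W_i)=\iota_i$. Thus $I(X_i;Y\mid Z)\ge(1-p)^d\iota_i$, and (2) gives the claim. □

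### 9.6 Proof of Theorem 4

We first convert accurate threshold tests into information. Let $U$ be uniform on $[0,1)$, and let $O$ be a random variable with finitely many values. For a dyadic interval $\Gamma$, let $E(\Gamma,u)$ be $\operatorname{err}(U<\theta(\Gamma,u)\mid O)$ computed given $U\in\Gamma$. Let $E_j(u)$ be its average over the intervals of level $j$.

**Lemma 5** *Let $\beta_1=\frac1J\sum_{j<J}E_j(1/2)$ and $\beta_2=\int_0^1E_J(u)\,du$. Then*

$$I(U;O)\ge J(1-H_2(\beta_1))+\log\frac1{2e\beta_2}.$$

*For $J=0$ the first term is omitted.*

*Proof* Let $U_1,U_2,\dots$ be the binary digits of $U$, and let $V$ be the fractional part of $2^JU$. The number $E_j(1/2)$ is the optimal error in predicting $U_{j+1}$ from $(U_{\le j},O)$. Fano's inequality, the chain rule, and concavity give $I(U_{\le J};O)\ge J(1-H_2(\beta_1))$.

Let $\hat V$ be a conditional median of $V$ given $(U_{\le J},O)$. For every $u$, the event $\hat V<u$ is an optimal prediction of $V<u$. Integrating over $u$ gives $\beta_2=\mathbb E|V-\hat V|$.

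A real variable with mean absolute value $\beta_2$ has differential entropy at most $\log(2e\beta_2)$. This also bounds the differential entropy of $V$ given $(U_{\le J},O)$. Given $U_{\le J}$ alone, $V$ is uniform and has differential entropy zero. Hence $I(V;O\mid U_{\le J})\ge-\log(2e\beta_2)$. Adding the two bounds proves the lemma. □

*Proof (Theorem 4)* Use the construction with $w=1$ and $p=\alpha/d$. Then $(1-p)^d\ge1-\alpha$ and $1/p\le5/\alpha^3$.

In each matching, assign every interval of level $J$ to $K/2^{J+1}$ edges. Assign every interval of level $j<J$ to $\lfloor K/(2J2^j)\rfloor$ edges, which is at least $K/(4J2^j)$ by (1). This uses at most $K$ edges, and the others receive $[0,1)$.

Fix an $(\ell,\varepsilon)$-preserving $s$-discretization, and test all private dimensions. Write $E^{i}(\Gamma,u)$ for the quantity $E(\Gamma,u)$ of the pair $(X_i,O_i)$ under $P_i$.

Fix $\rho$, $v$, and $u$. Consider an edge $f=(z,v)$ whose bundle is a private dimension $i$. Let $A_f$ be the event that $Z_\rho=z$ and $i$ is released. These events are disjoint and determined by $Z$, and each has probability $p(1-p)^{d-1}/N$.

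On $A_f$, Lemma 4(a) reduces the pattern to $X_i<\theta(\Gamma_f,u)$, and $Z$ is determined by $W_i$. Given $Z$, the labels of the other subspaces are independent of $X_{S(i)}$. So Lemma 4(b) gives

$$\varepsilon\ge\operatorname{err}(B(\rho,v,u)\mid Y,Z)\ge\frac{p(1-p)^{d-1}}N\sum_fE^{i}(\Gamma_f,u),$$

where the sum runs over the edges just described.

Sum this inequality over the $dm'/D$ blocks and the $N$ right vertices. Let $\bar E(u)$ be the average of $E^{i}(\Gamma_f,u)$ over all private pairs $(i,\rho)$ and all $f\in M_{i,\rho}$. There are at least $(1-\alpha)dm'$ private pairs, and $DK\ge(1-\alpha)N^2$. Therefore

$$\bar E(u)\le\frac{\varepsilon}{p(1-\alpha)^3}\le\frac{10\varepsilon}{\alpha^3}=\frac\beta4.\tag{3}$$

Now choose a private pair $(i,\rho)$ uniformly at random, and sample from $P_i$. Put $U=X_i$ and $O=(i,\rho,O_i)$. Then $U$ is uniform and independent of the chosen pair. Hence $I(U;O)$ is the average of $\iota_i$ over the private pairs, and $E(\Gamma,u)$ is the corresponding average of $E^i(\Gamma,u)$. By our assignment of intervals,

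$$\bar E(u)\ge\frac12E_J(u)+\frac1{4J}\sum_{j<J}E_j(u).$$

With (3), this gives $\beta_1\le\beta$ and $\beta_2\le\beta/2$. Lemma 5 yields

$$I(U;O)\ge J(1-H_2(\beta))+\log\frac1{3\beta}.$$

Each dimension occurs in at most $d$ private pairs, so $\sum_i\iota_i\ge(1-\alpha)m'I(U;O)$. By Lemma 4(c) and (1), the rate is at least $(1-\alpha)^3I(U;O)$. The claim follows from $J\ge(1-2\alpha)\log\lambda$ and $(1-\alpha)^3(1-2\alpha)\ge1-5\alpha$. □

### 9.7 Proof of Theorem 1

*Proof* The upper bound follows from Theorem 3, because $\lambda/\varepsilon\ge1/\varepsilon$. For the lower bound, assume $\eta<1$ and set $\alpha=\eta/10$. Let $\lambda_0$ be the threshold of Theorem 4.

Suppose that $\lambda\ge\lambda_0$. As $\varepsilon\to0$, we have $H_2(\beta)\to0$ and $\log(1/(3\beta))/\log(1/\varepsilon)\to1$. Neither limit involves $\lambda$. So Theorem 4 gives rate at least $(1-\eta)\log(\lambda/\varepsilon)$ once $\varepsilon$ is small in terms of $\eta$.

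Suppose that $\lambda<\lambda_0$, and let $X$ be uniform on $[0,1)^m$. Each pattern $X_i<u$ has error at most $\varepsilon$. Lemma 5 with $J=0$ gives $I(X_i;Y)\ge\log(1/(2e\varepsilon))$. By (2), the rate is at least $\log(\lambda/\varepsilon)-\log(2e\lambda_0)$. This suffices once $\varepsilon$ is small in terms of $\eta$. □

### 9.8 Proof of Theorem 2

*Proof* The upper bound follows from Theorem 3. For the lower bound we turn blocks on with high probability, and we combine many tests that each rarely fail.

*Parameters.* Choose $\alpha\in(0,1/5)$ such that

$$\gamma=(1-5\alpha)(1/2-\alpha)-\varepsilon>0.$$

Put $p=1-\alpha$. A dimension is then released with probability $\pi=\alpha^{d-1}$. For an integer $b$, put $u=1-2^{-b}$ and $w=2\lceil2^b(\ln2)/\pi\rceil$. If $r$ is binomial with $w/2$ trials and success probability $\pi$, then $r/2^b\to\ln2$ in probability as $b\to\infty$. Thus $u^r\to1/2$, and we can fix $b$ such that

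$$\mathbb E\min\{u^r,1-u^r\}\ge1/2-\alpha.\tag{4}$$

All these constants depend only on $\varepsilon$.

Use the construction with these parameters, and assign only intervals of levels $j<J$. In each matching, assign every interval of level $j$ to at most $\lceil K/(J2^j)\rceil\le2K/(J2^j)$ edges. These capacities suffice for all $K$ edges.

Fix an $(\ell,\varepsilon)$-preserving $s$-discretization. Call a bundle *good* if it is free and at least half of its dimensions are private in its block. By Lemma 3, at least a fraction $1-3\alpha$ of the bundles are good. Test exactly $w/2$ private dimensions in each good bundle, and none in the other bundles.

*Information about one test.* Under $P_i$ given $X_i\in\Gamma$, let $\kappa_i(\Gamma)$ be the mutual information between $O_i$ and the indicator of $X_i<\theta(\Gamma,u)$. If $\Gamma$ has level $j$, this indicator is a function of the digits $U_{j+1},\dots,U_{j+b}$ of $X_i$. The average of $\kappa_i(\Gamma)$ over level $j$ is therefore at most

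$$\sum_{k=j+1}^{j+b}I(U_k;O_i\mid U_{<k}).$$

By the chain rule, these sums add up to at most $b\iota_i$ over all $j<J$. Consequently, for every matching $M$,

$$\frac1K\sum_{f\in M}\kappa_i(\Gamma_f)\le\frac{2b\,\iota_i}{J}.\tag{5}$$

*Error of one pattern.* Fix a block $\rho$ and an edge $f=(z,v)$ whose bundle is good. Let $T_f$ be the tested dimensions of that bundle, and condition on $Z_\rho=z$. Since the bundle is free, the number $r$ of released dimensions in $T_f$ has the binomial distribution used in (4).

Now condition on all of $Z$. For each released $i\in T_f$, consider the pair formed by $Y_{S(i)}$ and the indicator of $X_i<\theta(\Gamma_f,u)$. By privacy, these pairs come from different subspaces. They are therefore independent of each other and of all remaining labels.

Let $\tau_i$ be the total variation distance between the distribution of this pair and the product of its marginals. Put $\tau_i=0$ if $i$ is not released. If all pairs had product distributions, Lemma 4(a) would make the pattern independent of the labels, with probability $u^r$. Hence, given $Z$, every prediction of $B(\rho,v,u)$ has error at least

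$$\min\{u^r,1-u^r\}-\sum_{i\in T_f}\tau_i.$$

Condition only on $Z_\rho=z$ and on $i$ being released. The indicator is then independent of $W_i$. By Lemma 4(b), its mutual information with $Y_{S(i)}$ given $W_i$ equals $\kappa_i(\Gamma_f)$. The inequalities of Pinsker and Jensen give $\mathbb E[\tau_i\mid Z_\rho=z]\le\sqrt{\kappa_i(\Gamma_f)}$. By (4), the error given $Z_\rho=z$ is at least

$$1/2-\alpha-\sum_{i\in T_f}\sqrt{\kappa_i(\Gamma_f)}.\tag{6}$$

*Averaging.* Choose $\rho$ and $v$ uniformly at random. The probability that $\rho$ is on and that $(Z_\rho,v)$ is an edge with a good bundle is at least

$$(1-\alpha)(1-\alpha)(1-3\alpha)\ge1-5\alpha.$$

Given $\rho$, each edge occurs with probability $p/N^2\le1/(DK)$. The expectation of the sum subtracted in (6) is therefore at most $w$ times the average of $\sqrt{\kappa_i(\Gamma_f)}$ over all pairs $i\in\rho$ and all $f\in M_{i,\rho}$.

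Let $\bar\iota$ be the average of $\iota_i$ over $i\le m'$. Every $i\le m'$ lies in exactly $d$ blocks. So (5), (6), and Jensen's inequality give

$$\varepsilon\ge(1-5\alpha)(1/2-\alpha)-w\sqrt{2b\bar\iota/J}.$$

Thus $\bar\iota\ge\gamma^2J/(2bw^2)$. By Lemma 4(c) and (1), the rate is at least

$$\alpha^d(1-\alpha)(1-2\alpha)\,\frac{\gamma^2}{2bw^2}\,\log\lambda.$$

The coefficient of $\log\lambda$ is positive and depends only on $\varepsilon$. □
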